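# Estimation Thresholds for Federated Vector Autoregression with Personalization Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalization diversity requires that each entry of a shared transition matrix be altered by at most $m$ of $N$ clients. Fan, Zhang, Li and Wang showed that the shared matrix is identified when $m<N/2$. We determine how large $m$ can be when this matrix must be estimated from $p$-dimensional series of length $T$, with no restriction on the size of the departures or on the persistence they induce. For stationary Gaussian vector autoregressions, under mild side conditions, uniformly consistent estimation is possible if and only if $(m+1)/N=o(\sqrt T/p)$. More generally, $T$ must dominate the square of the number of unknown coefficients per client and equation. With shorter series every estimator fails, even for bounded transition matrices and well-conditioned innovations. With longer series, frequency-capped least squares succeeds without any condition on mixing or on the stationary covariances. For exogenous regressors we find the threshold exactly: when $T<p$, uniformly bounded error is attainable if and only if $m/N<T/(2T+p-1)$ and the observations outnumber the unknowns. The main tool is a scale-free bound on the noise that stationary Gaussian regressors can fit.

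*Keywords*: Breakdown point, federated learning, high-dimensional time series, minimax lower bound, personalization.

## 1 Introduction

Stores, banks and hospitals often record the same variables over periods that are short relative to the number of variables. Such clients can learn their common dynamics only by combining data, although no two of them follow quite the same model. Let each of $N$ clients observe $T$ transitions of a $p$-dimensional vector autoregression (VAR)

$$
y_{i,t}=A_iy_{i,t-1}+\epsilon_{i,t},\qquad A_i=G+S_i, \tag{1}
$$

where $G$ is shared and $S_i$ is a personalized departure. Fan, Zhang, Li and Wang (2026) separate the two through *personalization diversity*: at each entry, at most $m$ of the matrices $S_i$ are nonzero. If the series are stationary and $m<N/2$, an entrywise majority vote among the $A_i$ returns $G$, and this threshold is sharp.

Their estimation guarantees ask for considerably more. They require sparse departures, $T\gtrsim p$ for initialization, and a compatibility condition on the clients' covariances. They also deteriorate with the temporal dependence of the series and the condition numbers of the stationary covariances.

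Two questions remain. One is about *finite length*. When $T<p$, no client can estimate its own matrix, so the vote cannot be held. How much diversity is needed then? The other is about *feedback*. A departure changes the law of the regressors from which it must be estimated, so a bound on the stationary covariances is itself a restriction on personalization. What can be learned from stationarity and diversity alone?

We answer both. For exogenous regressors and $T<p$, the majority threshold is replaced by

$$
\frac mN<\frac{T}{2T+p-1}.
$$

With feedback it falls much further, to

$$
\frac{m+1}{N}\ll\frac{\sqrt T}{p}.
$$

For example, when $T=p/2$, a regression tolerates personalization of each coefficient by a quarter of the clients. A VAR can be estimated consistently only if that fraction is $o(p^{-1/2})$.

The paper makes three contributions.

1. **A necessary and sufficient condition for shared dynamics.** Let $\ell$ be the number of unknown coefficients per client and equation. Then $G$ can be estimated consistently, uniformly over stationary models, exactly when $\ell^2/T\to0$. Corollary 1 gives the two side conditions.

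2. **The exact threshold without feedback.** For every $N,T,p$ and $1\le m<N/2$, we decide whether a shared regression vector can be estimated with an error that stays bounded as the departures grow (Theorem 3).

3. **A scale-free inequality for stationary regressors.** Any $K$ predictable stationary Gaussian regressors, pooled over independent series of length $T$, fit at most $O(K\sqrt T)$ units of noise energy, up to an additive logarithmic term (Proposition 1). No covariance or mixing quantity enters.

### 1.1 Related work

**High-dimensional and persistent VARs.** Since Basu and Michailidis (2015), guarantees for structured VARs have typically depended on extreme values of the spectral density. Federated versions are studied by Chen and Zhu (2026) and Fan et al. (2026). Simchowitz et al. (2018), Zheng and Cheng (2021) and Tu, Frostig and Soltanolkotabi (2024) analyze least squares without mixing, for one system observed along one or many trajectories. Their general bounds involve Gramians or covariance growth of that system.

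Chen, Qian, Rakhlin and Zhivotovskiy (2026) show that general predictable regressors of dimension at least two admit no nontrivial scale-free self-normalized bound. They recover one under a bounded density ratio. Proposition 1 obtains one from Gaussian stationarity.

That incidental parameters interact with feedback is classical (Nickell, 1981; Moon and Phillips, 1999; Mikusheva and Sølvsten, 2023). Our lower bound borrows the idea of incidental trends, generates the trends inside a stationary VAR, and applies to all estimators.

**Multitask regression and cellwise contamination.** Huang et al. (2025) aggregate local least squares fits by a weighted median and bound the error through the frequency of departures. Their main results assume $T\gtrsim p\log p$. Pal et al. (2024) use sparsity both within and across tasks. Li and Li (2026) obtain minimax rates for the whole coefficient matrix under predictor-specific exceptions. The frequency cap also resembles cellwise contamination, where Alqallaf et al. (2009) observed that breakdown points can shrink with the dimension. We are not aware of an earlier exact threshold for $T<p$.

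**Table 1.** Tolerated personalization frequency.

| Result | Setting | Frequency | Status |
|---|---|---|---|
| Fan et al. (2026), identification | $A_i$ known | $m/N<1/2$ | exact |
| Fan et al. (2026), estimation | regular covariances, $T\gtrsim p$ | small constant | sufficient |
| Huang et al. (2025) | exogenous, $T\gtrsim p\log p$ | constant | sufficient |
| Theorem 3 | exogenous, $T<p$, $NT>(m+1)p$ | $m/N<T/(2T+p-1)$ | exact |
| Corollary 1 | stationary VAR | $(m+1)/N=o(\sqrt T/p)$ | necessary and sufficient |

### 1.2 Notation and outline

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or operator norm. The norms $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_{\max}$ are the largest row norm and the largest absolute entry. The spectral radius is $\rho(\cdot)$, and $\Pi_X$ is the projection onto the column space of $X$. Constants $c,C>0$ are absolute unless subscripted and may change between lines. Integrals of functions of $z$ are over the unit circle, with total mass one.

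Section 2 specifies the models and Section 3 the estimator. Section 4 states the results and Section 5 discusses their limits. The Supplementary Material contains the proofs.

## 2 Model and Personalization Diversity

### 2.1 The federated VAR model

Client $i$ observes $y_{i,0},\dots,y_{i,T}$ from (1). Fix $\kappa\ge3$.

**Assumption 1 (Stationarity and sampling).** For each $i$, $\rho(A_i)<1$ and $y_i$ is the stationary solution of (1). The innovations are independent across clients and time, with $\epsilon_{i,t}\sim N(0,\Sigma_i)$. The $\Sigma_i$ are unknown and satisfy $\kappa^{-1}I\preceq\Sigma_i\preceq\kappa I$.

**Assumption 2 (Personalization diversity).** At each entry, at most $m$ of $S_1,\dots,S_N$ are nonzero, where $0\le m<N/2$. Each row of each $S_i$ has at most $s$ nonzero entries, and each row of $G$ has at most $d$. Here $0\le s\le p$ and $2\le d\le p$.

The row restrictions are optional, since $s=d=p$ leaves only the frequency cap. Fan et al. count nonzero entries over the whole matrix, whereas we count them by row. Let $\mathcal P$ be the class of models satisfying both assumptions.

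**Definition 1 (Load).** The load of $\mathcal P$ is

$$
\ell=\min\Big\{s,\frac{mp}{N}\Big\}+\frac dN .
$$

One equation of (1) has at most $N\ell$ nonzero shared and personalized coefficients across all clients. Under the frequency cap alone, $\ell=(m+1)p/N$. We put $L=\log(eNpT)$.

### 2.2 A benchmark without feedback

To isolate the effect of finite length, we also consider

$$
Y_i=X_i\theta_i+\varepsilon_i\in\mathbb R^T,\qquad \theta_i=g+s_i\in\mathbb R^p. \tag{2}
$$

The design $X=(X_1,\dots,X_N)$ has a Lebesgue density that does not depend on the coefficients. The noise is standard Gaussian and independent of $X$. The only restriction is that, at each coordinate, at most $m<N/2$ of the $s_i$ are nonzero.

**Definition 2 (Stable estimator).** An estimator $\widehat g$ in (2) is *stable* if

$$
\lim_{R\to\infty}\ \sup_{g,s_1,\dots,s_N}\mathbb P(\|\widehat g-g\|>R)=0 .
$$

## 3 Federated Estimation

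Let $(\widehat G,\widehat S_1,\dots,\widehat S_N)$ be any minimizer of

$$
\sum_{i=1}^N\sum_{t=1}^T\|y_{i,t}-(G+S_i)y_{i,t-1}\|^2 \tag{3}
$$

subject to the support restrictions of Assumption 2. No constraint on the spectral radius is imposed. A minimizer exists because the feasible set is a finite union of subspaces.

This is the pooled criterion and frequency cap of Fan et al., with rowwise restrictions in place of their other structural constraints. We call it *frequency-capped least squares*, and use the same name for its analogue in (2). Our results concern the global minimizer, and we make no claim about efficient computation.

## 4 Theoretical Analysis

### 4.1 Noise fitting by stationary regressors

**Proposition 1 (Scale-free projection bound).** For $i\in[N]$, let $(\mathcal F_{i,t})_t$ be independent filtrations. Let $(x_{i,t})_t$ be a centered stationary Gaussian process in $\mathbb R^K$, with $x_{i,t}$ measurable with respect to $\mathcal F_{i,t-1}$. Let $\xi_{i,t}\sim N(0,\sigma_i^2)$, $\sigma_i\le1$, be $\mathcal F_{i,t}$-measurable and independent of $\mathcal F_{i,t-1}$. Stack these variables over $i\in[N]$ and $t\in[T]$ into $X\in\mathbb R^{NT\times K}$ and $\xi\in\mathbb R^{NT}$. Then, with probability at least $1-\alpha$,

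$$
\|\Pi_X\xi\|^2\le C\big\{K\sqrt T+K\log(eNKT)+\log(1/\alpha)\big\}.
$$

The proof assigns $k_i$ of the $K$ dimensions to client $i$. It then shows that the first $\min(k_i^2,T)$ observations of each client fix the scale of the design well enough to serve as a regularizer.

### 4.2 The diversity threshold for vector autoregressions

**Theorem 1 (Recovery under stationarity and diversity).** There is a constant $C_\kappa$ with the following property. If

$$
\mathcal E:=C_\kappa\,\frac{N}{N-2m}\Big(\frac{\ell}{\sqrt T}+\frac{\ell L}{T}\Big)\le1, \tag{4}
$$

then, for every model in $\mathcal P$, frequency-capped least squares satisfies $\|\widehat G-G\|_{2,\infty}^2\le\mathcal E$ with probability at least $1-(NpT)^{-1}$.

The theorem allows $T\ll p$ with a dense $G$. It also allows departures of any size, roots arbitrarily close to the unit circle, and arbitrarily different stationary covariances.

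**Theorem 2 (Lower bound).** There is a constant $C_0\ge1$ such that, if $\ell\ge C_0\log(eNT)$, every estimator $\widetilde G$ satisfies

$$
\sup_{\mathcal P}\ \mathbb P\Big(\|\widetilde G-G\|_{\max}\ge c\min\Big\{1,\frac{\ell^2}{T}\Big\}\Big)\ge\frac13 .
$$

The supremum may be restricted to models with $\max_i\|A_i\|\le7$. If $\min\{s,mp/N\}\ge d/N$, it may also be restricted to matrices $G$ that vanish outside their upper-left $2\times2$ block.

**Corollary 1 (Consistency threshold).** Consider a sequence of classes with $\limsup m/N<1/2$ and $\ell\ge C_0L$. A uniformly consistent estimator of $G$ exists, in $\|\cdot\|_{2,\infty}$ or in $\|\cdot\|_{\max}$, if and only if $\ell^2/T\to0$. Under the frequency cap alone, the condition is

$$
\frac{m+1}{N}=o\Big(\frac{\sqrt T}{p}\Big).
$$

Indeed, if $\ell^2/T\to0$, then $T\to\infty$ and both terms in (4) vanish. Otherwise Theorem 2 applies along a subsequence.

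**Remark 1 (Why the load is squared).** Unknown loadings on about $k$ slow oscillations mask a frequency band of width about $k/T$. A VAR with $k$ variables can change its spectral density by a factor $e^{ck}$ inside this band while barely changing it elsewhere. The law of one-step prediction is governed by the integral of the log spectral density, which therefore moves by about $k\cdot k/T$. The proof concentrates this change on a single shared coefficient.

**Remark 2 (Limits of pooling).** At a given load, the bound in Theorem 2 is the same for all $N$ up to exponential order in $\ell$. The entrywise pooled rate $(NT)^{-1/2}$ thus requires $N\ell^4\lesssim T$ whenever $T\ge\ell^2$. When personalization dominates the load, low-rank or sparse structure in $G$ does not help, because the hard instances have only four shared entries. There is no conflict with Fan et al., whose covariance and dependence parameters are very large on these instances.

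### 4.3 The exact threshold without feedback

**Theorem 3 (Finite-sample frequency threshold).** In model (2), let $1\le m<N/2$. If $T\ge p$, a stable estimator exists. If $T<p$, one exists if and only if

$$
\frac mN<\frac{T}{2T+p-1}\qquad\text{and}\qquad NT>(m+1)p. \tag{5}
$$

Whenever a stable estimator exists, frequency-capped least squares is stable.

The second condition in (5) counts parameters. For fixed $T$ and $p$, it follows from the first once $N$ is large.

The first condition can be written as $(N-2m)T>m(p-1)$. Two rival values of a coefficient can each be adopted by $m$ clients. Each of the other $N-2m$ clients can be made uninformative by $T$ large departures, and the remaining coordinates supply $m(p-1)$ departures. The theorem says that, apart from parameter counting, this is the only obstruction. The threshold rises from $1/(p+1)$ at $T=1$ to $1/3$ at $T=p-1$, and then jumps to $1/2$.

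**Remark 3 (The cost of feedback).** Suppose the rows of $X_i$ are independent $N(0,\Sigma_i)$, with $\Sigma_i$ as in Assumption 1. Each projection in the proof of Theorem 1 is then independent of the vector being projected. A chi-square bound replaces Proposition 1 and removes the term $\ell/\sqrt T$ from (4). Consistency therefore holds once $T\gg\ell L$, whereas a VAR needs $T\gg\ell^2$.

## 5 Conclusion and Discussion

The majority condition identifies shared dynamics, but short series call for more diversity. Finite length lowers the tolerable frequency to $T/(2T+p-1)$, and feedback lowers it to the order $\sqrt T/p$. Frequency-capped least squares reaches both thresholds.

Several questions remain open. Above the VAR threshold we do not determine the minimax rate: under the conditions of Corollary 1, it lies between the orders $\ell^2/T$ and $(\ell^2/T)^{1/4}$. The corollary does not cover loads below logarithmic order, and Theorem 3 gives no explicit error constant near its threshold. Our proof of Proposition 1 uses Gaussianity. Finally, we do not know whether a polynomial-time method attains either threshold.

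# Supplementary Material

Appendix A proves the three theorems. It uses the stochastic results of Appendix B and the deterministic results of Appendix C.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

After dividing the data by $\sqrt\kappa$, we may assume $\kappa^{-2}I\preceq\Sigma_i\preceq I$. Put

$$
\Phi=N\ell(\sqrt T+L),\qquad n_0=(N-2m)T/\kappa^2 .
$$

By (4), we may assume that $n_0/\Phi$ exceeds a large constant. We show that each squared row error is at most $C\Phi/n_0$.

**Step 1: Support patterns.** Problem (3) separates over rows. Fix a row $j$, and let $\delta,\Delta_i\in\mathbb R^p$ be the errors in that row of $\widehat G$ and $\widehat S_i$. They are supported on sets $J_0$ and $J_1,\dots,J_N$ with two properties. First, $K:=\sum_{i\ge0}|J_i|\le2N\ell$. Second, each coordinate lies in at most $2m$ of $J_1,\dots,J_N$.

There are at most $e^{CN\ell L}$ pairs consisting of a row and such a pattern. Each bound below is proved for a fixed pair, with failure probability $e^{-C'N\ell L}$ and $C'$ as large as needed. The nets we use have at most $9^{2N\ell}$ points. Since $N\ell\ge1$, a union bound gives the stated probability.

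**Step 2: Prediction error.** Collect the free coordinates of $(\delta,\Delta_1,\dots,\Delta_N)$ in $\beta\in\mathbb R^K$. Then $\delta+\Delta_i=E_i\beta$ for matrices $E_i$ determined by the pattern. Let $X$ have rows $y_{i,t-1}^\top E_i$, and let $\xi$ stack the innovations of equation $j$.

The truth is feasible in (3), so $\|X\beta\|^2\le2\langle X\beta,\xi\rangle$. Proposition 1 gives

$$
\|X\beta\|^2\le4\|\Pi_X\xi\|^2\le C\Phi. \tag{6}
$$

**Step 3: Innovations outside the personalized supports.** Define

$$
\zeta_{i,t}=\epsilon_{i,t}-\mathbb E[\epsilon_{i,t}\mid(\epsilon_{i,t})_{J_i}].
$$

This vector vanishes on $J_i$. On $J_i^c$ its covariance is a Schur complement of $\Sigma_i$, with eigenvalues in $[\kappa^{-2},1]$. Let $\Xi$ have rows $\zeta_{i,t-1}^\top$ restricted to $J_0$, and let $Z$ have rows $(y_{i,t-1}-\zeta_{i,t-1})^\top E_i$. Since $\zeta_{i,t-1}^\top\Delta_i=0$,

$$
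X\beta=Z\beta+\Xi\delta_{J_0}. \tag{7}
$$

Let $\mathcal F_{i,t}$ be generated by $\{\epsilon_{i,t'}:t'<t\}$ and $(\epsilon_{i,t})_{J_i}$. Row $(i,t)$ of $Z$ is $\mathcal F_{i,t-1}$-measurable, and these rows form a stationary Gaussian process. The vector $\zeta_{i,t-1}$ is $\mathcal F_{i,t}$-measurable and independent of $\mathcal F_{i,t-1}$. Proposition 1 therefore applies to $Z$ and $\Xi v$ for each fixed unit vector $v$. A $1/2$-net yields

$$
\|\Pi_Z\Xi\|^2\le C\Phi. \tag{8}
$$

**Step 4: Curvature from diversity.** Let $Q=\mathbb E\,\Xi^\top\Xi$. For $v$ supported on $J_0$,

$$
v^\top Qv\ge\kappa^{-2}T\sum_i\|v_{J_i^c}\|^2\ge n_0\|v\|^2 .
$$

For a unit vector $v$, the variable $\|\Xi Q^{-1/2}v\|^2$ is thus a weighted chi-square whose weights sum to one and are at most $1/n_0$. By Bernstein's inequality, it lies within $1/4$ of one except with probability $2e^{-cn_0}$. A $1/4$-net gives $\Xi^\top\Xi\succeq Q/2$.

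Now project (7) onto the orthogonal complement of the columns of $Z$ and use (8):

$$
\|X\beta\|^2\ge\|\Xi\delta_{J_0}\|^2-\|\Pi_Z\Xi\delta_{J_0}\|^2\ge\Big(\frac{n_0}2-C\Phi\Big)\|\delta\|^2\ge\frac{n_0}4\|\delta\|^2 .
$$

Together with (6), this proves the theorem. ∎

### A.2 Proof of Theorem 2

Set $k=\lfloor\ell/20\rfloor$. Lemma 1 in Appendix B.2 provides two $k$-dimensional models $(A^{(a)},\Sigma^{(a)})$, $a\in\{0,1\}$, frequencies $\omega_1,\dots,\omega_{2k}$, and a space of sinusoids $\mathcal S$. The two models are nearly indistinguishable once their components in $\mathcal S$ are removed. We hide those components inside a larger stationary VAR.

**Step 1: Adding slow oscillations.** Let $n\in\{1,N\}$. Let $O$ be the block-diagonal orthogonal matrix of order $4kn$ that contains $n$ copies of the planar rotation by each $\omega_l$.

Under hypothesis $a$, let $u_{i,t}$ be a stationary path of model $a$. For $0<r<1$, let $v_{i,t}$ be an independent stationary VAR with transition $rO$ and identity innovation covariance. Put $w_{i,t}=\sqrt{1-r^2}\,v_{i,t}\sim N(0,I)$. Given $H_i\in\mathbb R^{k\times4kn}$, client $i$ observes

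$$
\begin{pmatrix}u_{i,t}+H_iw_{i,t}\\ v_{i,t}\end{pmatrix}
=\Lambda_i\begin{pmatrix}u_{i,t}\\ v_{i,t}\end{pmatrix},
\qquad
\Lambda_i=\begin{pmatrix}I&\sqrt{1-r^2}\,H_i\\0&I\end{pmatrix}. \tag{9}
$$

Its remaining coordinates are independent standard white noise.

The process (9) is a stationary VAR with transition $\Lambda_i\operatorname{diag}(A^{(a)},rO)\Lambda_i^{-1}$, whose upper-left block is $A^{(a)}$. If $\sqrt{1-r^2}\|H_i\|\le1/100$, this matrix has norm at most $7$, and the innovation covariance has eigenvalues in $[1/3,3]$.

**Step 2: Meeting the support restrictions.** There are two cases.

*Case (a): $\min\{s,mp/N\}\ge\ell/2$.* Take $n=1$, and let the $H_i$ be independent with i.i.d. $N(0,\tau^2)$ entries. Split the clients into $\lceil N/m\rceil$ groups of size at most $m$. Every client places the first two variables of (9) on coordinates $1$ and $2$. It places the other $5k-2$ on a block reserved for its group. This uses at most $10kN/m\le p$ coordinates.

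Let $G$ equal the upper-left $2\times2$ block of $A^{(a)}$, extended by zeros. Every other nonzero entry of $A_i$ involves a reserved coordinate, so it is personalized by at most $m$ clients. Each row has at most $5k\le s$ nonzero entries.

*Case (b): $d/N>\ell/2$.* Take $n=N$ and $H_1=\dots=H_N$, with i.i.d. $N(0,\tau^2)$ entries. All clients use the same $k+4kN\le d$ coordinates. Let $G$ be their common transition matrix and let $S_i=0$.

In both cases Assumption 2 holds. By Lemma 1(i), some fixed entry of $G$ takes nonrandom values under the two hypotheses, and these differ by at least $c\min\{1,\ell^2/T\}$.

**Step 3: Distance between the mixtures.** The variables $v_{i,t}$ have the same law under both hypotheses and are independent of the $H_i$. Given them, the array $(u_{i,t}+H_iw_{i,t})_{i,t}$ is a nondegenerate centered Gaussian vector. The total variation distance between its two conditional laws is a bounded continuous function of $(w_{i,t})$.

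As $r\uparrow1$, the array $(w_{i,t})$ converges in law to $(O^tw_{i,0})$, with independent standard Gaussian $w_{i,0}$. Hence the distance between the two mixtures converges to the expected conditional distance computed with $w_{i,t}=O^tw_{i,0}$.

Let $\mathcal R$ be the space of arrays whose $Nk$ scalar time series all lie in $\mathcal S$. We claim that, almost surely, the conditional law of $(H_iO^tw_{i,0})_{i,t}$ has support $\mathcal R$. Identify each rotation plane with $\mathbb C$. At frequency $\omega_l$, a row of $H_i$ is then a vector $h\in\mathbb C^n$, and it contributes $\operatorname{Re}(e^{\mathrm i\omega_lt}h^*w_{i,0}^{(l)})$ to client $i$. In case (a), the scalars $w_{i,0}^{(l)}$ are nonzero and each client has its own $h$. In case (b), the $N$ vectors $w_{i,0}^{(l)}\in\mathbb C^N$ are linearly independent. Either way the $N$ complex amplitudes can take arbitrary values, which proves the claim.

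By Lemma 1(ii), the arrays $(u_{i,t})$ under the two hypotheses can be coupled so that their difference lies in $\mathcal R$ with probability at least $9/10$. A Gaussian law with support $\mathcal R$ and scale $\tau$ becomes indistinguishable from any fixed translate within $\mathcal R$ as $\tau\to\infty$. By dominated convergence, the limiting distance is at most $1/10+o(1)$ as $\tau\to\infty$.

**Step 4: Conclusion.** Choose $\tau$ large and then $r$ close to one. The mixtures are then within distance $1/5$, and $\sqrt{1-r^2}\max_i\|H_i\|\le1/100$ with prior probability at least $0.99$.

Consider the event that $\widetilde G$ misses the entry from Step 2 by at least half the separation. By Le Cam's two-point argument, its probabilities under the two mixtures sum to at least $4/5$. Some admissible model therefore gives it probability at least $2/5-0.01>1/3$. ∎

### A.3 Proof of Theorem 3

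Write $\theta=(\theta_{ij})\in\mathbb R^{N\times p}$, with its Euclidean norm as a vector. Put $X\theta=(X_i\theta_i)_i$ and $n=N-2m$. A *pattern* is a family of sets $\Omega_j\subseteq[N]$, $j\in[p]$, with $|\Omega_j|\le m$. Its subspace $\mathcal V$ consists of the arrays whose column $j$ is constant outside $\Omega_j$, for each $j$. That constant is $g_j$. The parameter set is the union of these finitely many subspaces.

Let $\theta$ be the truth, with pattern $(\Omega_j^*)$, and let $\widehat\theta$ be the least squares fit. Then

$$
\|X(\widehat\theta-\theta)\|\le2\|\varepsilon\|. \tag{10}
$$

If $T\ge p$, each $X_i$ is almost surely injective. So $\widehat\theta-\theta$ is bounded in probability, uniformly in $\theta$. At every coordinate some client lies outside both the true and the fitted support, and stability follows. Assume from now on that $T<p$.

**Step 1: Under (5), each coordinate has an informative client.** Fix a pattern $(\Omega_j)$ with subspace $\mathcal V$. Let $I$ and $\overline{\mathcal V}$ be given by Lemma 4. Put $B_j=[N]\setminus(\Omega_j\cup\Omega_j^*)$, so that $|B_j|\ge n$. We claim that $B_j\not\subseteq I$ for every $j$.

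Let $b_j$ be the dimension of the space of vectors in $\mathbb R^N$ that are constant outside $\Omega_j$ and vanish outside $I$. Lemma 4(i) gives

$$
T|I|\le\sum_jb_j\le(m+1)p<NT .
$$

Thus $I\ne[N]$. The all-ones vector is then excluded from each of these spaces, so $b_j\le m$ for all $j$.

Suppose that $B_j\subseteq I$ for some $j$, so $|I|\ge n$. If some client lies outside both $\Omega_j$ and $I$, the vectors counted by $b_j$ are supported on $\Omega_j\cap I\subseteq I\setminus B_j$, and $b_j\le|I|-n$. Otherwise $|I|\ge N-m$, and again $b_j\le m\le|I|-n$. Hence

$$
Tn\le T|I|-(|I|-n)\le m(p-1),
$$

which contradicts (5).

**Step 2: Sufficiency.** For every $\alpha>0$ there is a constant $B$, independent of $\theta$, such that

$$
\operatorname{dist}(\theta,\overline{\mathcal V})\le B\operatorname{dist}(X\theta,X\mathcal V) \tag{11}
$$

with probability at least $1-\alpha$. To see this, note that $X\overline{\mathcal V}=X\mathcal V$ almost surely, so it suffices to treat unit vectors $\theta\perp\overline{\mathcal V}$. If no such $B$ existed, compactness and Fatou's lemma would give one of them with $\mathbb P(X\theta\in X\mathcal V)\ge\alpha$. This contradicts Lemma 4(iii).

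Enlarge $B$ so that the following hold for all patterns at once, with probability at least $1-\alpha$:

- inequality (11);
- $\|X\|\le B$ and $\|\varepsilon\|\le B$;
- $\|\vartheta|_{I^c}\|\le B\|X\vartheta\|$ for all $\vartheta\in\overline{\mathcal V}$, which is possible by Lemma 4(ii).

Apply these facts to the fitted pattern. By (10) and (11), some $\theta^\circ\in\overline{\mathcal V}$ satisfies $\|\theta-\theta^\circ\|\le2B^2$. Then $\|X(\widehat\theta-\theta^\circ)\|\le2B+2B^3$, and so

$$
\|(\widehat\theta-\theta)|_{I^c}\|\le4B^2+2B^4 .
$$

By Step 1, each $j$ has a client $i\in B_j\setminus I$, and $\widehat g_j-g_j=\widehat\theta_{ij}-\theta_{ij}$ for this client. Thus $\widehat g$ is stable.

**Step 3: Necessity of the first condition.** Suppose $nT\le m(p-1)$, and fix $R$. We compare $g=0$ with $g=3Re_1$. Under both hypotheses, let $m$ clients have $\theta_i=0$ and $m$ others have $\theta_i=3Re_1$.

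Deal the coordinates $2,\dots,p$ cyclically to the remaining $n$ clients, $T$ consecutive ones to each. A client's coordinates are distinct, and each coordinate is used at most $m$ times. Give these clients independent $N(0,\tau^2)$ departures on their coordinates.

Both priors respect the cap, and the corresponding $T\times T$ design submatrices are almost surely invertible. The distance between the two laws of the data therefore tends to zero as $\tau\to\infty$. Every estimator has worst-case error probability at least $1/2$ at radius $R$.

**Step 4: Necessity of the second condition.** Suppose $NT\le(m+1)p$. Deal the coordinates cyclically in the order $2,\dots,p,1$, giving $T$ consecutive ones to each of the $N$ clients. Each coordinate goes to at most $m+1$ clients. Let $\Omega_j$ be the set of clients receiving $j$, with one left out if there are $m+1$.

Let $X^0$ be the design whose rows read off the dealt coordinates. It maps the subspace $\mathcal V$ of this pattern onto $\mathbb R^{NT}$.

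If $NT<(m+1)p$, coordinate $1$ is dealt at most $m$ times. Then $X^0$ maps $\mathcal V_0=\{\theta\in\mathcal V:g_1=0\}$ onto $\mathbb R^{NT}$, and so does almost every $X$. A Gaussian prior on $\mathcal V_0$ with diverging variance hides any shift of $g_1$, as in Step 3.

If $NT=(m+1)p$, define $\mathcal V'$ by leaving a different client out of $\Omega_1$. Almost every $X$ maps both $\mathcal V$ and $\mathcal V'$ bijectively onto $\mathbb R^{NT}$. Write $a(X)^\top y$ and $a'(X)^\top y$ for the first shared coefficients of the two preimages of $y$. The rational functions $a$ and $a'$ differ at $X^0$, hence almost everywhere.

Put isotropic Gaussian priors of scale $\tau\to\infty$ on the two subspaces. Then $g_1=a(X)^\top Y+O_P(1)$ under the first prior and $g_1=a'(X)^\top Y+O_P(1)$ under the second. The gap between these two linear statistics diverges in probability. A stable estimator would therefore yield a consistent test between the priors. But the two laws of $(X,Y/\tau)$ converge in total variation to mutually absolutely continuous limits, so no consistent test exists. ∎

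## B Auxiliary Stochastic Results

### B.1 Proof of Proposition 1

Each minor of $X$ is a polynomial in Gaussian variables, so it is either almost surely zero or almost surely nonzero. After deleting a deterministic set of columns, we may assume that $K\ge1$ and that $V=X^\top X$ is almost surely invertible. For cutoffs $\mathbf t=(t_1,\dots,t_N)$ with $0\le t_i\le T$, put

$$
V_{\mathbf t}=\sum_i\sum_{t=1}^{t_i}x_{i,t}x_{i,t}^\top .
$$

**Step 1: A finite spectral representation.** Fix a client whose process is not zero, and let $\Gamma(h)=\mathbb E x_{t+h}x_t^\top$. By the spectral theorem, $(\Gamma(h))_{0\le h<T}/\operatorname{tr}\Gamma(0)$ lies in the convex hull of the compact set

$$
\big\{(\operatorname{Re}(z^haa^*))_{0\le h<T}:\ |z|=1,\ a\in\mathbb C^K,\ \|a\|=1\big\}.
$$

By Carathéodory's theorem, $\Gamma(h)=\sum_\nu\operatorname{Re}(z_\nu^ha_\nu a_\nu^*)$ for $0\le h<T$, with at most $K^2T+1$ terms. Hence $(x_t)_{t\in[T]}$ has the law of

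$$
\frac1{\sqrt2}\sum_\nu\big(\gamma_\nu z_\nu^ta_\nu+\overline{\gamma_\nu z_\nu^ta_\nu}\big),
$$

where the $\gamma_\nu$ are independent standard complex Gaussians.

Do this for every client, and call each of the two summands for each $\nu$ an *atom*. There are $M\le2N(K^2T+1)$ atoms. In law, $X=F\operatorname{diag}(\gamma)B$, with the following factors:

- $F$ is block diagonal over clients, and its column for an atom of frequency $z$ is $(z^t)_{t\in[T]}$;
- the diagonal factor lists the variables $\gamma_\nu$ and $\bar\gamma_\nu$;
- $B\in\mathbb C^{M\times K}$ is deterministic.

For a set $\Omega$ of $K$ atoms, let $\gamma^\Omega$ be the product of their variables. Let $c_\Omega(\mathbf t)$ be the vector $(\det F_{R,\Omega}\det B_\Omega)_R$, indexed by the sets $R$ of $K$ rows $(i,t)$ with $t\le t_i$. The Cauchy–Binet formula gives

$$
\det V_{\mathbf t}=\Big\|\sum_\Omega\gamma^\Omega c_\Omega(\mathbf t)\Big\|^2,
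\qquad
\|c_\Omega(\mathbf t)\|^2=|\det B_\Omega|^2\prod_iD_{t_i}(\Omega_i). \tag{12}
$$

Here $\Omega_i$ is the part of $\Omega$ belonging to client $i$, and $D_t(\Omega_i)$ is the Gram determinant of Lemma 2 for its frequencies. We set $D_t(\emptyset)=1$.

**Step 2: Comparison with a single term.** Write $c_\Omega=c_\Omega(T,\dots,T)$. Since $\mathbb E|\gamma^\Omega|\le1$,

$$
\mathbb E(\det V)^{1/2}\le M^K\max_\Omega\|c_\Omega\|. \tag{13}
$$

In the other direction, we claim that for every $\Omega$ and $\mathbf t$ with $c_\Omega(\mathbf t)\neq0$,

$$
\mathbb E(\det V_{\mathbf t})^{-1/8}\le C^K\|c_\Omega(\mathbf t)\|^{-1/4}. \tag{14}
$$

By Carbery and Wright (2001), a nonzero real polynomial $q$ of degree at most two in standard Gaussians satisfies $\mathbb P(|q|\le x\|q\|_{L^2})\le C\sqrt x$. Apply this to the real or the imaginary part, and use equivalence of norms in dimension four. For one standard complex Gaussian $\gamma_\nu$, we obtain

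$$
\mathbb E\big|b_0+b_1\gamma_\nu+b_2\bar\gamma_\nu+b_3|\gamma_\nu|^2\big|^{-1/4}\le C\big(\max_j|b_j|\big)^{-1/4}. \tag{15}
$$

Project the vector in (12) onto the direction of $c_\Omega(\mathbf t)$. This gives a scalar polynomial $f$ with $|f|^2\le\det V_{\mathbf t}$, in which $\gamma^\Omega$ has coefficient $\|c_\Omega(\mathbf t)\|$. As a function of any one $\gamma_\nu$, it has the form in (15).

Integrate $|f|^{-1/4}$ successively over the at most $K$ variables that occur in $\gamma^\Omega$. At each step, apply (15) and keep the coefficient of the factor that this variable contributes to $\gamma^\Omega$. Since $f$ is homogeneous of degree $K$, the last coefficient is the constant $\|c_\Omega(\mathbf t)\|$. This proves (14).

**Step 3: Choice of the cutoffs.** Let $\Omega$ maximize $\|c_\Omega\|$. The maximum is positive, so $k_i:=|\Omega_i|\le T$, and $\sum_ik_i=K$. Set $t_i=\min\{k_i^2,T\}$. These cutoffs are deterministic, and $k_i\le t_i\le k_i\sqrt T$. If $0<k_i^2<T$, Lemma 2 gives

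$$
\log\frac{D_T(\Omega_i)}{D_{t_i}(\Omega_i)}\le Ck_i^2\log\frac{eT}{k_i^2}\le Ck_i\sqrt T .
$$

Otherwise the left side is zero. Thus $\|c_\Omega\|^2\le e^{CK\sqrt T}\|c_\Omega(\mathbf t)\|^2$.

By (14), $V_{\mathbf t}$ is almost surely invertible. By (13), (14) and Markov's inequality, with probability at least $1-\alpha/2$,

$$
\log\frac{\det V}{\det V_{\mathbf t}}\le C\{K\sqrt T+K\log(eNKT)+\log(1/\alpha)\}. \tag{16}
$$

This statement concerns only the law of $X$, so it holds for the original regressors.

**Step 4: Self-normalization.** Let $W=\sum_i\sum_{t>t_i}x_{i,t}\xi_{i,t}$. Condition on $\bigvee_i\mathcal F_{i,t_i}$, which fixes $V_{\mathbf t}$, and reveal the remaining observations client by client. The regressors are predictable, and the noise is conditionally $1$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011), with regularizer $V_{\mathbf t}$, gives

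$$
W^\top V^{-1}W\le\log\frac{\det V}{\det V_{\mathbf t}}+2\log\frac4\alpha
$$

with probability at least $1-\alpha/4$. With the same probability, a chi-square bound gives $\sum_i\sum_{t\le t_i}\xi_{i,t}^2\le2K\sqrt T+3\log(4/\alpha)$. Finally,

$$
\|\Pi_X\xi\|^2\le2\sum_i\sum_{t\le t_i}\xi_{i,t}^2+2W^\top V^{-1}W .
$$

Combining these bounds with (16) completes the proof. ∎

### B.2 Two autoregressions that agree outside a narrow band

**Lemma 1.** Let $k\ge C\log(eNT)$. There exist $k\times k$ matrices $A^{(0)},A^{(1)}$ with spectral radius below one and norm at most $6$, covariances $I/2\preceq\Sigma^{(0)},\Sigma^{(1)}\preceq I$, and distinct $\omega_1,\dots,\omega_{2k}\in(0,\pi)$ such that the following hold.

(i) The upper-left $2\times2$ blocks of $A^{(0)}$ and $A^{(1)}$ differ in some entry by at least $c\min\{1,k^2/T\}$.

(ii) Let $\mathcal S\subseteq\mathbb R^{T+1}$ be spanned by the sequences $(\cos\omega_lt)_{t=0}^T$ and $(\sin\omega_lt)_{t=0}^T$. Take $N$ independent stationary Gaussian paths on $\{0,\dots,T\}$, and project each scalar series onto $\mathcal S^\perp$. The laws obtained from $(A^{(0)},\Sigma^{(0)})$ and $(A^{(1)},\Sigma^{(1)})$ are within total variation distance $1/10$.

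*Proof.* **Step 1: Construction.** For a small constant $c_0\le1/100$, put

$$
b=c_0\min\{k/T,1/k\},\qquad\varrho=1-b,\qquad\eta=(2b)^{2k}25^{1-k}.
$$

Let $A=\varrho I+5U$, where $Ue_l=e_{l+1}$ for $l<k$ and $Ue_k=0$. Since $\rho(A)<1$, the discrete Riccati equation

$$
P=\eta e_ke_k^\top+A^\top P(I+P)^{-1}A \tag{17}
$$

has a solution $P\succeq0$ for which $(I+P)^{-1}A$ has spectral radius below one (Anderson and Moore, 1979, Chapter 4). Define

$$
(A^{(0)},\Sigma^{(0)})=(A,I),\qquad(A^{(1)},\Sigma^{(1)})=\big((I+P)^{-1}A,\ (I+P)^{-1}\big).
$$

Both transition matrices have norm at most $6$. For $|z|=1$, the spectral densities are $f_a(z)=(I-zA^{(a)})^{-1}\Sigma^{(a)}(I-zA^{(a)})^{-*}$. Expanding $f_1^{-1}$ and using (17) gives the standard spectral factorization identity

$$
f_1^{-1}=f_0^{-1}+\eta e_ke_k^\top. \tag{18}
$$

Let $h(z)=e_k^\top(I-zA)^{-1}$. Then $\|h\|^2=\sum_{j<k}25^j|1-\varrho z|^{-2j-2}$. Successive terms grow by a factor of at least $25/4$, so

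$$
\Big(\frac{2b}{|1-\varrho z|}\Big)^{2k}\le\eta\|h\|^2\le2\Big(\frac{2b}{|1-\varrho z|}\Big)^{2k},
\qquad |1-\varrho z|^2=b^2+\varrho|1-z|^2 .
$$

Let $\mathcal B=\{z:|z|=1,\ |z-1|\le6b\}$. The display yields three bounds:

- where $|\arg z|\le b$, we have $\eta\|h\|^2\ge2^k$;
- on $\mathcal B$, we have $\eta\|h\|^2\le2\cdot4^k$;
- off $\mathcal B$, we have $\eta\|h\|^2\le2(8b^2/|1-z|^2)^k\le2\cdot4^{-k}$.

Choose distinct frequencies $\omega_l\in(0,\pi)$ with $e^{\pm\mathrm i\omega_l}\in\mathcal B$.

**Step 2: Separation.** The polynomials $\det(I-zA^{(a)})$ equal one at the origin and have no zeros in the closed unit disc. Integrating the log determinant of (18) therefore gives

$$
\lambda:=\log\det(I+P)=\int\log(1+\eta\|h\|^2).
$$

The three bounds imply $ckb\le\lambda\le Ckb$. Take $c_0$ so small that $\lambda\le\log2$. Then $P\preceq I$, which gives the bounds on $\Sigma^{(1)}$.

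Write $|x|_P=(x^\top Px)^{1/2}$. By (17), $P\succeq A^\top PA/2$, so $|Ax|_P\le\sqrt2|x|_P$. Since $5e_{l+1}=Ae_l-\varrho e_l$, we obtain $|e_{l+1}|_P\le|e_l|_P/2$. Hence

$$
\lambda\le\operatorname{tr}P\le\tfrac43P_{11}.
$$

Let $D=A^{(0)}-A^{(1)}=P(I+P)^{-1}A$. The $(1,1)$ entry of (17) reads

$$
P_{11}=(Ae_1)^\top De_1=\varrho D_{11}+5D_{21}.
$$

Thus $\max\{|D_{11}|,|D_{21}|\}\ge\lambda/8$, which proves (i).

**Step 3: Closeness.** Let $\phi_0,\dots,\phi_T\in\mathbb R^k$ have all their coordinate sequences in $\mathcal S^\perp$. Put $\psi(z)=\sum_t\phi_tz^{T-t}$, which vanishes at the $4k$ points $e^{\pm\mathrm i\omega_l}$. For a stationary path $u_t$ of model $a$, the variance of $\sum_t\phi_t^\top u_t$ is $v_a=\int\psi^\top f_a\bar\psi$.

Let $\chi=\psi^\top(I-zA)^{-1}$. By (18),

$$
v_0=\int\|\chi\|^2,\qquad v_1=\int\chi(I+\eta h^*h)^{-1}\chi^*.
$$

Consequently,

$$
0\le v_0-v_1\le\int\min\{1,\eta\|h\|^2\}\,\|\chi\|^2\le2\cdot4^{-k}v_0+\int_{\mathcal B}\|\chi\|^2 .
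$$

Every coordinate of $\chi$ satisfies the hypotheses of Lemma 3. Hence $(1-\epsilon_k)v_0\le v_1\le v_0$, where $\epsilon_k=C(T+k^2)4^{-k}$.

The two projected laws are therefore centered Gaussians of dimension at most $Nk(T+1)$, with relative covariance eigenvalues in $[1-\epsilon_k,1]$. When $\epsilon_k\le1/2$, their Kullback–Leibler divergence is at most $Nk(T+1)\epsilon_k^2$. For $k\ge C\log(eNT)$, Pinsker's inequality gives (ii). ∎

## C Auxiliary Deterministic Results

### C.1 Gram determinants of exponentials

The following is a discrete Turán-type inequality. Its proof uses the polynomials of Halász (1983). See Kós (2008) for a continuous counterpart.

**Lemma 2.** For $z_1,\dots,z_k$ on the unit circle, let $v_r=(z_1^r,\dots,z_k^r)^\top$ and $D_t=\det\sum_{r=1}^tv_rv_r^*$. Then $D_{t+1}\le e^{Ck^2/t}D_t$ for all $t\ge k$.

*Proof.* For $n\ge1$, let

$$
\varphi(\omega)=\frac{\sin^2((n+1)\omega/2)}{(n+1)^2\sin^2(\omega/2)}.
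$$

On $[-\pi,\pi]$ we have $1-\varphi\ge c\min\{1,n^2\omega^2\}$ and $\varphi\le\pi^2/(n\omega)^2$. The mean of $\log(1-\varphi)$ is therefore at least $-C/n$.

By the Fejér–Riesz theorem, $1-\varphi=|q_0(e^{\mathrm i\omega})|^2$ for a polynomial $q_0$ of degree at most $n$ with no zeros in the open disc. Jensen's formula gives $|q_0(0)|\ge e^{-C/n}$. Thus $q=q_0/q_0(0)$ satisfies $q(0)=1$, $q(1)=0$, and $|q|\le e^{C/n}$ on the circle.

If two of the $z_l$ coincide, both determinants vanish. Otherwise, the matrix determinant lemma gives

$$
\frac{D_{t+1}}{D_t}=1+\min\Big\{\|\beta\|^2:\ v_{t+1}=\sum_{r\le t}\beta_rv_r\Big\}.
$$

This equals the minimum of $\int|Q|^2$ over polynomials of degree at most $t$ with $Q(0)=1$ and $Q(\bar z_l)=0$ for all $l$. Taking $n=\lfloor t/k\rfloor$ and $Q(z)=\prod_lq(z_lz)$ proves the lemma. ∎

### C.2 Rational functions with many zeros on an arc

**Lemma 3.** Let $0<b\le1/100$, $bT\le k/100$, $\varrho=1-b$ and $\mathcal B=\{z:|z|=1,\ |z-1|\le6b\}$. Let $\chi(z)=q(z)/(1-\varrho z)^k$, where $q$ is a polynomial of degree less than $T+k$ with $4k$ distinct zeros in $\mathcal B$. Then

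$$
\sup_{\mathcal B}|\chi|^2\le16^{-k}(T+2k/b)\int|\chi|^2 .
$$

*Proof.* Let $\mu=\max_{|z|=1}|\chi(z)|$. The functions

$$
z^t\quad(0\le t<T),\qquad z^T\sqrt{1-\varrho^2}\,\frac{(z-\varrho)^j}{(1-\varrho z)^{j+1}}\quad(0\le j<k)
$$

form an orthonormal basis of the space of all $q/(1-\varrho z)^k$ with $\deg q<T+k$. By Cauchy–Schwarz, $\mu^2\le(T+2k/b)\int|\chi|^2$.

The maximum principle gives $|q(z)|\le\mu|1-\varrho z|^k$ for $|z|\le1$. Applied to $q(z)/\{z^T(z-\varrho)^k\}$ outside the disc, it gives $|q(z)|\le\mu|z|^T|z-\varrho|^k$ for $|z|\ge1$. On the circle $|z-1|=66b$, we therefore have

$$
|q(z)|\le\mu\,e^{66bT}(67b)^k\le\mu(134b)^k .
$$

Let $z_1,\dots,z_{4k}$ be the given zeros. Each factor $|z-z_l|$ is at least $60b$ on that circle and at most $12b$ on $\mathcal B$. Apply the maximum principle to the polynomial $q(z)/\prod_l(z-z_l)$. Since $|1-\varrho z|\ge b$ on $\mathcal B$,

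$$
\sup_{\mathcal B}|\chi|\le\mu\,(134/625)^k\le4^{-k}\mu .
$$

Together with the bound on $\mu^2$, this proves the lemma. ∎

### C.3 Generic rank of a federated design

For $X=(X_i)$ with $X_i\in\mathbb R^{T\times p}$ and $\theta\in\mathbb R^{N\times p}$, write $X\theta=(X_i\theta_i)_i$. Let $|_{I^c}$ denote restriction to the clients outside $I$.

**Lemma 4.** For every subspace $\mathcal V\subseteq\mathbb R^{N\times p}$, there is a set $I\subseteq[N]$ such that the following hold, with $\overline{\mathcal V}=\{\theta:\theta|_{I^c}\in\mathcal V|_{I^c}\}$.

(i) $T|I|\le\dim\{\theta\in\mathcal V:\theta|_{I^c}=0\}$.

(ii) For almost every $X$, we have $X\overline{\mathcal V}=X\mathcal V$, and $(X_i)_{i\notin I}$ is injective on $\mathcal V|_{I^c}$.

(iii) For each $\theta\notin\overline{\mathcal V}$, we have $X\theta\notin X\mathcal V$ for almost every $X$.

*Proof.* For almost every $X$, the dimension of $X\mathcal V$ equals its maximum over all designs. Call this maximum $\operatorname{rk}\mathcal V$. Minors are multilinear in the rows, so the maximum is attained when each row of each $X_i$ is a coordinate vector.

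We use Rado's theorem in its defect form (Rado, 1942; Perfect, 1969). Given finite nonempty sets of vectors $(\mathcal A_a)_{a\in\mathcal I}$, the largest rank of a selection of one vector from each set is

$$
\min_{\mathcal J\subseteq\mathcal I}\Big\{|\mathcal I\setminus\mathcal J|+\dim\operatorname{span}\bigcup_{a\in\mathcal J}\mathcal A_a\Big\}.
$$

For row $(i,t)$, take the set of functionals $\theta\mapsto\theta_{ij}$ on $\mathcal V$, $j\in[p]$. This gives

$$
\operatorname{rk}\mathcal V=\min_{I\subseteq[N]}\big\{T|I|+\dim\mathcal V|_{I^c}\big\}. \tag{19}
$$

The function being minimized is submodular, so its minimizers are closed under union. Let $I$ be the largest minimizer. Comparison with the empty set gives (i).

For (ii), note that

$$
X\mathcal V\subseteq X\overline{\mathcal V}\subseteq\mathbb R^{T|I|}\oplus(X_i)_{i\notin I}(\mathcal V|_{I^c}).
$$

The last space has dimension at most $\operatorname{rk}\mathcal V$. For almost every $X$, both inclusions are therefore equalities, and the map on $\mathcal V|_{I^c}$ loses no dimension.

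For (iii), suppose that $X\theta\in X\mathcal V$ on a set of positive measure. Then $\mathcal W=\mathcal V+\mathbb R\theta$ satisfies $\operatorname{rk}\mathcal W=\operatorname{rk}\mathcal V$. Let $J$ be a minimizer in (19) for $\mathcal W$. Then

$$
\operatorname{rk}\mathcal V\le T|J|+\dim\mathcal V|_{J^c}\le T|J|+\dim\mathcal W|_{J^c}=\operatorname{rk}\mathcal V .
$$

Thus $J$ is also a minimizer for $\mathcal V$, and $\theta|_{J^c}\in\mathcal V|_{J^c}$. Since $J\subseteq I$, it follows that $\theta\in\overline{\mathcal V}$. ∎
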